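\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\FW}{FW}

\title{Universal set families between \\ submodular and XOS functions}
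\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A family $\cF\subset 2^{[n]}$ is universal with factor $c$ for a class of set functions if every $f$ in the class satisfies
$$\max_{S\in\cF}f(S)\ge c\cdot\max_{S\subset[n]}f(S).$$
For families of polynomial size, the best factor is known to be constant for nonnegative submodular functions and $\Theta(\sqrt{\log n/n})$ for absolute XOS functions. We ask what happens in between. Call an absolute XOS function \emph{$k$-local} if adjacent vertices of the convex hull of its clauses and their negatives differ in at most $k$ weights. Submodular connectivity functions are $2$-local, and all absolute XOS functions are $n$-local.

For $k$-local functions, we prove that a uniformly random set achieves $\Omega(1/\sqrt k)$ in expectation, and that a family of polynomial size achieves $\Omega(1/k)$. This quadratic loss is nearly optimal for $k\le\sqrt n$: no polynomial-size family does better than $O(\sqrt{\log n}\,(1/k+1/\sqrt n))$. Up to a further factor of $\sqrt{\log k}$, the same bound holds for all deterministic algorithms with polynomially many adaptive value queries. Altogether, the optimal factor with polynomially many queries is $\Theta(1/\sqrt k+\sqrt{\log n/n})$ with randomization, and is $1/k+1/\sqrt n$, up to a factor of $O(\log n)$, without it.
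\end{abstract}

\section{Introduction}

Suppose that we wish to maximize a function $f:2^V\to\R_{\ge0}$, where $V=[n]$, given only a value oracle for $f$. The most rigid algorithm for this task evaluates $f$ on a list of sets written down in advance and returns the best one. Such a list $\cF$ is a \emph{universal family} with factor $c$ for a class of functions if $\max_{S\in\cF}f(S)\ge c\max_{S\subset V}f(S)$ throughout the class. The best factor for lists of polynomial size has recently been determined for two classes.

\begin{definition}
A function $f$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\subset V$. It is a \emph{submodular connectivity function} if, in addition, $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$ for all $S$. A function $f$ is \emph{absolute XOS} if $f(S)=\max_{i}|w_i(S)+c_i|$ for finitely many \emph{clauses} $(w_i,c_i)\in\R^V\times\R$, where $w(S)=\sum_{u\in S}w(u)$.
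\end{definition}

For nonnegative submodular functions, a uniformly random set achieves a factor of $1/4$ in expectation, and polynomially many queries cannot achieve a constant above $1/2$ \cite{FMV}. The factor $1/2$ is attainable \cite{BFNS}, even deterministically \cite{BF}. Chekuri, Ueltzen and Vondr\'ak \cite{CUV} gave universal families with factor $\Omega(\log\log n/\log n)$. Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} then obtained $1/4-\epsilon$ with polynomial size, which is optimal.

Absolute XOS functions were introduced in \cite{CUV}, where the best factor of a polynomial-size family for this class is shown to be $\Theta(\sqrt{\log n/n})$. The same paper points out that every submodular connectivity function is absolute XOS, with one clause for each ordering of $V$. So the two classes are closely related, and yet their factors are polynomially far apart.

The clauses of a submodular function have a special feature. Exchanging two consecutive elements of an ordering changes only two weights, whereas neighboring clauses of a general absolute XOS function can differ everywhere. This suggests the following question, which to our knowledge has not been considered.

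\medskip
{\em How well can a universal family approximate the maximum of an absolute XOS function whose neighboring clauses differ in at most $k$ weights? Can it always compete with a random set?}
\medskip

\subsection{Our results}

We answer the first question up to a factor of $O(\sqrt{\log n})$ for every $k$, and the second in the negative. Neighboring clauses are defined geometrically.

\begin{definition}
The \emph{clause polytope} of a representation $f(S)=\max_i|w_i(S)+c_i|$ is $\conv\{\pm(w_i,c_i)\}$. An absolute XOS function is \emph{$k$-local} if it has a representation in which any two adjacent vertices $(w,c),(w',c')$ of the clause polytope satisfy $|\supp(w-w')|\le k$.
\end{definition}

Every absolute XOS function is $n$-local. Submodular connectivity functions are $2$-local, and so are monotone submodular functions with $f(\emptyset)=0$ (see Appendix~\ref{app:submod}). Sums of $k$-local functions are $k$-local, because each edge of a Minkowski sum is parallel to an edge of a summand. For example, if a matrix $A$ has at most $k$ nonzero entries per row, then $\|A1_S-b\|_1$ is $k$-local and $\|A1_S-b\|_\infty$ is $2k$-local. The number of clauses is unrestricted.

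All implicit constants in the theorems below are absolute.

\paragraph{Universal families for $k$-local functions.}
We first extend the random-set bound of \cite{FMV}, up to its constant.

\begin{theorem}\label{thm:random}
Let $k\ge1$, let $f$ be $k$-local, and let $R\subset V$ be uniformly random. Then
$$\E[f(R)]\ge\Omega\left(\frac1{\sqrt k}\right)\max_{S\subset V}f(S).$$
\end{theorem}

Universal families also achieve a factor that does not depend on $n$.

\begin{theorem}\label{thm:family}
For $n\ge2$ and $1\le r\le k\le n$, there is a family $\cF\subset2^V$ of size $O(k\,n^r\log n)$ such that every $k$-local $f$ satisfies
$$\max_{S\in\cF}f(S)\ge\Omega\left(\frac{\sqrt r}{k}\right)\max_{S\subset V}f(S).$$
\end{theorem}

With $r=k$, this matches the guarantee for a random set, using $n^{O(k)}$ sets. With $r=1$, we can take the union over all $k$ and add the family for absolute XOS functions from \cite{CUV}. The result is a single family of polynomial size with factor $\Omega(1/k+\sqrt{\log n/n})$ for all $k$ simultaneously. The construction uses random signs and is not explicit.

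\paragraph{Lower bounds.}
Our main negative result is that the drop from $1/\sqrt k$ to about $1/k$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n$ and $m\ge2$. For every family $\cF\subset 2^V$ of at most $m$ sets, there is a nonzero $k$-local $f$ with
$$\max_{S\in\cF}f(S)\le O\left(\sqrt{\log m}\left(\frac1k+\frac1{\sqrt n}\right)\right)\max_{S\subset V}f(S).$$
\end{theorem}

In particular, for polynomial-size families, locality $\sqrt n$ is already as hard as the whole absolute XOS class, up to a constant. Also, for $k\le\sqrt n$, a family with factor $\Omega(1/\sqrt k)$ must have $2^{\Omega(k)}$ sets. Adaptivity changes very little.

\begin{theorem}\label{thm:adaptive}
Let $2\le k\le n$ and $m\ge2$. For every deterministic algorithm that makes at most $m$ adaptive value queries and outputs a set, there is a nonzero $k$-local $f$ on which the output has value at most
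$$O\left(\sqrt{\log m}\left(\frac{\sqrt{\log k}}k+\frac1{\sqrt n}\right)\right)\max_{S\subset V}f(S).$$
\end{theorem}

For randomized algorithms with polynomially many queries, the optimal factor is
$$\Theta\left(\frac1{\sqrt k}+\sqrt{\frac{\log n}{n}}\right).$$
It is achieved by combining Theorem~\ref{thm:random} with \cite{CUV}, and Appendix~\ref{app:randomized} gives the matching bound. Thus randomization gains only a constant when $k=O(1)$ or $k\ge n/\log n$, but it gains a polynomial factor in between. At $k=\lceil\sqrt n\rceil$, one random set achieves $\Omega(n^{-1/4})$ without any queries, while deterministic algorithms with polynomially many queries achieve only $O(n^{-1/2}\log n)$.

We remark that this separation disappears on any subclass with only $2^{n^{O(1)}}$ members. There, Theorem~\ref{thm:random} and the union bound used in \cite{CUV} for polynomially representable classes give a polynomial-size family with factor $\Omega(1/\sqrt k)$. Our hard functions come from a flexible criterion, Proposition~\ref{prop:round}. It turns any even nonnegative convex function whose Hessians are within trace norm $T$ of the identity, up to scaling, into an $O(T)$-local function. The criterion is invariant under rotations, although locality is not.

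\subsection{Other related work}

The closest work on the positive side is \cite{AUV}. It places nearly orthogonal vectors in dimension $O(\log n)$, applies a Gaussian comparison inequality for submodular functions, and discretizes the result. Our proof of Theorem~\ref{thm:family} has the same outline, and for submodular functions it gives a worse constant. Their comparison relies on the sign of the mixed derivatives of a submodular function, which is not available here. We use an integration by parts, as in proofs of the Sudakov--Fernique inequality (see \cite{Cha}). Near-orthogonality is replaced by a variant of the restricted isometry property \cite{CT}.

Our results can also be read as statements about the $\ell_1$-diameter of a polytope $Q$, which is the maximum of the support function of $Q-Q$ over sign vectors. If the edge directions of $Q$ have at most $k$ nonzero coordinates, then Proposition~\ref{prop:signs} approximates the diameter within $O(k)$ from polynomially many fixed linear optimization queries. The case $k=2$ includes delta-matroids and bisubmodular polyhedra \cite{BC}. For the Euclidean diameter of general convex bodies, randomization is known not to help \cite{BGK}. Our lower bounds against algorithms answer all queries according to a Euclidean ball, as in \cite{BaF}, and hide a random bipartition, as in \cite{FMV}.

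XOS functions without absolute values, parametrized by the number of clauses, are studied in \cite{FKKY}. Non-adaptive algorithms for submodular functions that may output a set they did not query are studied in \cite{GGPS}.

\section{Universal sets for $k$-local functions}

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinatewise product, and $x_U$ for the vector $x$ with its coordinates outside $U$ set to zero. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero coordinates. A polytope is \emph{$k$-sparse} if all its edge directions are. The support function of a polytope $P$ is $h_P(y)=\max_{w\in P}\langle w,y\rangle$. It is a seminorm when $P$ is symmetric, meaning that $P=-P$.

\subsection{Reduction to sparse polytopes}\label{sec:reduction}

Let $f$ be $k$-local. Apply the invertible linear map $(w,c)\mapsto(w/2,\ w(V)/2+c)$ to its clause polytope. The image $P\subset\R^{n+1}$ is symmetric and $(k+1)$-sparse, and
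$$h_P(\sigma)=f(\{u\in V:\sigma_u=\sigma_{n+1}\})\qquad\text{for all }\sigma\in\{\pm1\}^{n+1}.$$
Hence it suffices to prove Theorems~\ref{thm:random} and~\ref{thm:family} for support functions evaluated on sign vectors, and to apply them with $n+1$ and $k+1$. For the rest of this section, $P\subset\R^n$ is a symmetric $k$-sparse polytope, $h=h_P$, and
$$M=\max_{\sigma\in\{\pm1\}^n}h(\sigma)=\max_{y\in[-1,1]^n}h(y).$$

Sparsity enters through the following observation.

\begin{lemma}\label{lem:smooth}
The function $h$ is a uniform limit of smooth functions $\tilde h$ with the following two properties at every point: $\nabla\tilde h\in P$, and $\nabla^2\tilde h$ is a nonnegative combination of matrices $ee^\top$ with $e$ $k$-sparse.
\end{lemma}

\begin{proof}
Inside the normal cone of a vertex $w$, we have $\nabla h=w$. Two such cones share a facet exactly when their vertices are joined by an edge. The edge vector $e$ is then both normal to the facet and equal to the jump of $\nabla h$ across it. So the distributional Hessian of $h$ is the sum, over all edges, of $ee^\top/\|e\|$ times surface measure on the corresponding facet. Now convolve $h$ with a smooth probability density of small support.
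\end{proof}

\subsection{A comparison inequality}

We will compare $M$ with the value of $h$ at a random point $Y$. Roughly, if $Y$ fluctuates in every sparse direction, then moving it by $1/\sqrt k$ times the optimal sign vector has little effect on $h$. However, a bounded coordinate $Y_u$ stops fluctuating near its extreme values. We therefore use a cutoff $\mu_u$, which lets us move only the coordinates that still fluctuate.

Let $\T^D=(\R/2\pi\Z)^D$ carry the uniform distribution, and let $\Delta$ be its Laplacian.

\begin{lemma}\label{lem:comparison}
Let $Y:\T^D\to\R^n$ and $\mu:\T^D\to[0,1]^n$ be smooth, let $\cE\subset\T^D$ be an event, and let $A\ge1$. At each point put $U=\{u:\mu_u>0\}$. Suppose that
\begin{enumerate}
\item[(a)] $\|\nabla\mu_u\|\le A$ and $|\Delta\mu_u|\le A$ everywhere, for all $u$;
\item[(b)] on $\cE$, every $k$-sparse $e$ satisfies $\|\sum_ue_u\nabla Y_u\|\ge\|e_U\|/A$;
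\item[(c)] $\E[1_\cE\,\mu_u]\ge1/2$ for all $u$.
\end{enumerate}
Then $M\le11A^2\sqrt k\,\big(\E[h(Y)]+\E[h(\Delta Y)]\big)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a sign vector with $h(\sigma)=M$. By (c), there is $s\in[-1,1]^n$ such that $v=s\odot\mu$ satisfies $\E[1_\cE v]=\sigma/2$. Set $t_0=1/(4A^2\sqrt k)$ and $Z_t=Y+tv$ for $|t|\le t_0$.

Since $\mu_u\ge0$, its gradient vanishes wherever $\mu_u=0$. Therefore, on $\cE$, every $k$-sparse $e$ satisfies
$$\|\nabla\langle e,Z_t\rangle\|\ge\frac{\|e_U\|}{A}-t_0A\|e_U\|_1\ge\frac{\|e_U\|}{2A}.$$
As $|\langle e,v\rangle|\le\sqrt k\,\|e_U\|$, it follows that on $\cE$,
\begin{equation}\label{eq:edge}
\langle e,v\rangle^2\le4A^2k\sum_{j=1}^D\langle e,\partial_jZ_t\rangle^2.
\end{equation}

Take $\tilde h$ from Lemma~\ref{lem:smooth}, and put $F(t)=\E[1_\cE\,\tilde h(Z_t)]$ and $H=\nabla^2\tilde h(Z_t)$. We apply \eqref{eq:edge} to each term $ee^\top$ of $H$, and then drop the indicator, which is allowed because $H\succeq0$. This gives
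$$F''(t)=\E[1_\cE\,v^\top Hv]\le4A^2k\ \E\Big[\sum_j(\partial_jZ_t)^\top H\,\partial_jZ_t\Big].$$
The Laplacian of $\tilde h(Z_t)$ has mean zero on the torus, so the last expectation equals $-\E\langle\nabla\tilde h(Z_t),\Delta Z_t\rangle$. Since $-\nabla\tilde h\in P$ and $\|\Delta v\|_\infty\le A$, this is at most
$$\E[h(\Delta Z_t)]\le\E[h(\Delta Y)]+t_0AM.$$
Using $4A^2kt_0^2=1/(4A^2)$, we obtain
$$F(t_0)+F(-t_0)\le2F(0)+\tfrac14\E[h(\Delta Y)]+\tfrac14t_0M.$$
Passing to the limit, we may replace $\tilde h$ by $h$ in the definition of $F$. Then $F(0)\le\E[h(Y)]$. By the triangle inequality and Jensen's inequality,
$$F(t_0)+F(-t_0)\ge2t_0\,\E[h(1_\cE v)]\ge2t_0\,h(\sigma/2)=t_0M.$$
Hence $\frac34t_0M\le2\E[h(Y)]+\frac14\E[h(\Delta Y)]$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $D=n$, $\cE=\T^n$ and $Y_u(\phi)=\cos\phi_u$. Let $\mu_u$ be a fixed smooth $[0,1]$-valued function of $\phi_u$ that equals $1$ when $|\sin\phi_u|\ge\frac12$ and $0$ when $|\sin\phi_u|\le\frac14$. Then (a)--(c) hold with an absolute constant $A$, and $\Delta Y=-Y$. So $M\le O(\sqrt k)\,\E[h(Y)]$.

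Round each $Y_u$ independently to a sign with mean $Y_u$. The resulting vector $\sigma$ is uniform in $\{\pm1\}^n$, and $\E[h(Y)]\le\E[h(\sigma)]$ by convexity.
\end{proof}

\subsection{A polynomial universal family}

We next satisfy condition (b) with only about $k\log n$ angles. Enumerating one bit per angle would still take $n^{O(k)}$ sets. We therefore split the angles into $N$ blocks of length $\ell$ and let $Y$ be a sum of one term per block. The triangle inequality then allows us to enumerate each block separately, at a cost of $\sqrt N$ in the factor.

Each term uses a bounded multilinear substitute for $\sum_jx_j/\sqrt\ell$. We build it from the complex products of Salem and Zygmund \cite{SZ}.

\begin{lemma}\label{lem:block}
For each $\ell\ge1$ there is an odd symmetric multilinear polynomial $p$ with the following properties on $[-1,1]^\ell$, where $q=\sum_jx_j\partial_jp$:
\begin{enumerate}
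\item[(i)] $|p|\le2$ and $|q|\le4$;
\item[(ii)] $|\partial_jp|\le1/\sqrt\ell$ and $|\partial_jp-\partial_1p|\le1/\ell$ for all $j$;
\item[(iii)] if $|\sum_jx_j|\le3\sqrt\ell$, then $\partial_jp(x)\ge1/(16\sqrt\ell)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=1/(4\sqrt\ell)$ and
$$\Pi_\omega(x)=\prod_{j=1}^\ell(1+\mathrm i\,\omega\alpha x_j),\qquad p(x)=\int_0^1\operatorname{Im}\Pi_\omega(x)\,d\omega.$$
Any product of some of these factors has modulus in $[1,2]$, so $|p|\le2$. Since $\sum_jx_j\partial_j\Pi_\omega=\omega\,\partial_\omega\Pi_\omega$, integration by parts gives $q=\operatorname{Im}\Pi_1-p$. This proves (i).

Let $\Pi^{(j)}_\omega$ be the product without its $j$th factor. Then
$$\partial_jp=\alpha\int_0^1\omega\operatorname{Re}\Pi^{(j)}_\omega\,d\omega.$$
Together with $|\Pi^{(j)}_\omega-\Pi^{(1)}_\omega|\le4\alpha$, this gives (ii).

For (iii), we use $|\arctan t-t|\le|t|^3/3$. The argument of $\Pi^{(j)}_\omega$ has absolute value at most $3\alpha\sqrt\ell+\alpha+\ell\alpha^3/3\le1+\frac1{192}<\frac\pi3$. So $\operatorname{Re}\Pi^{(j)}_\omega\ge\frac12$, and $\partial_jp\ge\alpha/4$.
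\end{proof}

We also need a restricted isometry bound that tolerates some very short vectors. Its proof follows the usual net and decoupling arguments; see \cite{Ver}.

\begin{lemma}\label{lem:rip}
Let $c_0=2^{-10}$. There is a constant $C_0$ such that the following holds for $n\ge2$ and $D\ge C_0k\ln n$. Let $J_1,\dots,J_n\in\R^D$ be independent random vectors with $\|J_u\|\le1$ and $\E[e^{\langle z,J_u\rangle}]\le e^{2\|z\|^2/D}$ for all $z$. Put $W=\{u:\|J_u\|\ge c_0\}$. With probability at least $7/8$, every $k$-sparse $e$ satisfies
$$\Big\|\sum_ue_uJ_u\Big\|\ge\frac{c_0}{2}\|e_W\|.$$
\end{lemma}

\begin{proof}
Write $Jx=\sum_ux_uJ_u$ and $\eta=c_0^2/20$. Let $K,L\subset[n]$ be disjoint sets of size at most $k$, and let $\pi_L$ be the orthogonal projection onto the span of $\{J_u:u\in L\}$. Condition on these vectors. For a unit vector $x$ supported on $K$ and a unit vector $z$ in that span, Chernoff's bound gives $\IP(\langle z,Jx\rangle>\eta/2)\le e^{-\eta^2D/32}$.

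Both unit spheres have $\frac14$-nets of size at most $9^k$, and the norm of a bilinear form is at most twice its maximum over such nets. There are at most $(n+1)^{2k}$ pairs $K,L$. So if $C_0$ is large, then with probability at least $7/8$,
\begin{equation}\label{eq:projection}
\|\pi_LJx\|\le\eta\|x\|\quad\text{for all such }K,L\text{ and all }x\text{ supported on }K.
\end{equation}

Assume \eqref{eq:projection}, and let $\Lambda$ be the maximum of $\|Jx\|$ over $k$-sparse unit vectors. Split the support of such an $x$ uniformly at random into $K$ and $L$. Then
$$\Big|\|Jx\|^2-\sum_ux_u^2\|J_u\|^2\Big|=4\,\big|\E\langle Jx_K,Jx_L\rangle\big|\le4\eta\Lambda\,\E\big[\|x_K\|\|x_L\|\big]\le2\eta\Lambda.$$
In particular $\Lambda^2\le1+2\eta\Lambda$, so $\Lambda\le2$. Now let $e$ be $k$-sparse. The display gives $\|Je_W\|^2\ge(c_0^2-4\eta)\|e_W\|^2$. With $L=\supp(e)\setminus W$, we conclude that
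$$\|Je\|^2\ge\|(I-\pi_L)Je_W\|^2\ge(c_0^2-4\eta-\eta^2)\|e_W\|^2\ge\tfrac14c_0^2\|e_W\|^2.\qedhere$$
\end{proof}

\begin{proposition}\label{prop:signs}
Let $n\ge2$ and $N\ell\ge C_0k\ln n$. There is a set of at most $2N(\ell+2)2^\ell$ sign vectors on which the support function of every symmetric $k$-sparse polytope in $\R^n$ attains a value of $\Omega(M/\sqrt{kN})$.
\end{proposition}

\begin{proof}
Let $D=N\ell$, index the angles as $\phi_{ij}$ with $i\in[N]$ and $j\in[\ell]$, and put $g_i=(\cos\phi_{ij})_{j\in[\ell]}$. For vectors $b_{ui}\in\{\pm1\}^\ell$ to be chosen below, define
$$Y_u=\frac1{\sqrt N}\sum_{i=1}^Np(b_{ui}\odot g_i),\qquad\theta_{ui}=\frac{\langle b_{ui},g_i\rangle}{\sqrt\ell},\qquad\rho_u=\frac1N\sum_{i=1}^N\theta_{ui}^2,\qquad\mu_u=\kappa(\rho_u).$$
Here $\kappa:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. We check the hypotheses of Lemma~\ref{lem:comparison} with an absolute constant $A$.

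\emph{The cutoff.} We have $\|\nabla\theta_{ui}\|\le1$ and $\Delta\theta_{ui}=-\theta_{ui}$. Hence $\|\nabla\rho_u\|^2\le4\rho_u$ and $|\Delta\rho_u|\le2+2\rho_u$. The derivatives of $\kappa$ vanish outside $[2,4]$, so (a) follows. Also $\E[\rho_u]=\frac12$, so $\mu_u=1$ with probability at least $\frac34$. Thus (c) holds for any event $\cE$ of probability at least $\frac34$.

\emph{Lengths of the gradients.} The vector $J_u=\nabla Y_u$ has entries
$$(J_u)_{ij}=-\frac{\sin\phi_{ij}}{\sqrt N}\;b_{uij}\,\partial_jp(b_{ui}\odot g_i),$$
so $\|J_u\|\le1$ by Lemma~\ref{lem:block}(ii). Let $\cE_0$ be the event that at most $D/4$ angles have $|\sin\phi_{ij}|<\frac1{32}$. Each angle does so with probability at most $\frac1{32}$, so $\IP(\cE_0)\ge\frac78$.

If $\mu_u>0$, then $\rho_u<4$, and at least half of the blocks have $|\theta_{ui}|\le3$. On $\cE_0$, Lemma~\ref{lem:block}(iii) then gives at least $D/4$ entries of $J_u$ with absolute value at least $1/(512\sqrt D)$. So on $\cE_0$, we have $\|J_u\|\ge c_0$ for all $u\in U$.

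\emph{Choice of signs.} Fix $\phi$, and choose all the $b_{ui}$ independently and uniformly. Consider one block of one element, and put $X=(b_j\,\partial_jp(b\odot g))_{j\in[\ell]}$. Since $p$ is odd, $X$ has a symmetric distribution. By Lemma~\ref{lem:block}(ii), $|\langle z,X\rangle|\le(|\langle z,b\rangle|+\|z\|)/\sqrt\ell$ for all $z\in\R^\ell$. Therefore
$$\E[e^{\langle z,X\rangle}]=\E[\cosh\langle z,X\rangle]\le\frac12\E\Big[\cosh\frac{2\langle z,b\rangle}{\sqrt\ell}\Big]+\frac12\cosh\frac{2\|z\|}{\sqrt\ell}\le e^{2\|z\|^2/\ell}.$$
Multiplying over the blocks shows that $J_1,\dots,J_n$ satisfy the hypotheses of Lemma~\ref{lem:rip}. This is true for every $\phi$. By averaging, we can fix the signs so that the conclusion of that lemma holds on an event $\cE_1\subset\T^D$ of probability at least $\frac78$. Then $\cE=\cE_0\cap\cE_1$ satisfies (b) and (c). The signs do not depend on the polytope.

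\emph{The family.} Let $\cY\subset[-1,1]^n$ consist of the vectors
$$\big(\tfrac12p(b_{ui}\odot\xi)\big)_{u\in[n]}\quad\text{and}\quad\big(\tfrac14q(b_{ui}\odot\xi)\big)_{u\in[n]},\qquad i\in[N],\ \xi\in\{\pm1\}^\ell.$$
Because $p$ is multilinear, $\Delta Y_u=-N^{-1/2}\sum_iq(b_{ui}\odot g_i)$. Because $p$ and $q$ are both multilinear, replacing $\xi$ by $g_i$ in the vectors above gives points of $\conv\cY$. Hence $h(Y)+h(\Delta Y)\le6\sqrt N\max_{y\in\cY}h(y)$ everywhere, and Lemma~\ref{lem:comparison} yields
$$M\le66A^2\sqrt{kN}\,\max_{y\in\cY}h(y).$$
Finally, each $y\in\cY$ has at most $\ell+1$ distinct entries, since $p$ and $q$ are symmetric. It is the average of $\sign(y-t\mathbf 1)$ over $t\in[-1,1]$, and hence a convex combination of at most $\ell+2$ sign vectors. These sign vectors form the required set.
\end{proof}

Theorem~\ref{thm:family} follows from Section~\ref{sec:reduction} by taking $\ell=\lceil r\log_2n\rceil$ and $N=\lceil C_0(k+1)\ln(n+1)/\ell\rceil=O(k/r)$.

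\section{Lower bounds for $k$-local functions}

The edges of a polytope with many vertices are difficult to control directly. We design a smooth function instead, and then convert it into a sparse polytope. Let $\|\cdot\|_*$ denote the trace norm of a symmetric matrix, that is, the sum of the absolute values of its eigenvalues.

\begin{definition}
Let $T\ge1$ be an integer. An even convex $C^2$ function $G:\R^n\to\R_{\ge0}$ is \emph{$T$-round} if for every $y$ there is $\gamma>0$ with $\|\nabla^2G(y)-\gamma I\|_*\le T\gamma$. For such a function, put
$$h_G(y)=\inf_{t>0}\frac{1+G(ty)}{t}.$$
\end{definition}

\begin{proposition}\label{prop:round}
If $G$ is $T$-round, then $h_G$ is a seminorm, and the function $S\mapsto h_G(1_S)+\epsilon\sqrt{|S|}$ is $(4T+4)$-local for every $\epsilon>0$.
\end{proposition}

We prove this in the next two subsections.

\subsection{Matrices close to the identity}

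Let $\FW_d$ be the convex cone generated by the matrices $ee^\top$ with $e$ $d$-sparse. These are the matrices of \emph{factor width} at most $d$ \cite{BCPT}. The cone is closed, and its dual consists of the symmetric matrices whose principal submatrices of order at most $d$ are positive semidefinite. We study the dual through the elementary symmetric polynomials of the eigenvalues, an idea due to Blekherman, Dey, Shu and Sun \cite{BDSS}.

\begin{lemma}\label{lem:width}
If $H\succeq0$ and $\|H-I\|_*\le T$ for an integer $T\ge1$, then $H\in\FW_{2T+1}$.
\end{lemma}

\begin{proof}
We may assume that $2T+1<n$. Let $E_j$ be the $j$th elementary symmetric polynomial, with $E_0=1$. Let $\Gamma_d$ be the set of real vectors on which $E_1,\dots,E_d$ are positive. Newton's inequalities imply that every real vector satisfies
\begin{equation}\label{eq:newton}
(j+1)E_{j+1}E_{j-1}\le jE_j^2\qquad(j\ge1).
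\end{equation}
We recall the standard fact that $(\lambda',x)\in\Gamma_d$ implies $\lambda'\in\Gamma_{d-1}$. Indeed, write $E'_j=E_j(\lambda')$, and suppose that $j\le d-1$ is minimal with $E'_j\le0$. Then $xE'_{j-1}>-E'_j$ and $E'_{j+1}>-xE'_j$. These give $E'_{j+1}E'_{j-1}>(E'_j)^2$, contradicting \eqref{eq:newton}.

Let $\Sigma$ be in the dual of $\FW_{2T+1}$. We must show that $\Tr(\Sigma H)\ge0$. By adding a small multiple of $I$, we may assume that the principal minors of $\Sigma$ of order at most $2T+1$ are positive. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. Since $E_j(\lambda)$ is the sum of the principal minors of order $j$, we have $\lambda\in\Gamma_{2T+1}$. There is nothing to prove unless $\lambda_n<0$.

Let $\eta_1,\dots,\eta_n$ be the diagonal entries of $H$ in a corresponding orthonormal eigenbasis of $\Sigma$. They satisfy $\eta_i\ge0$ and $\sum_i|\eta_i-1|\le T$. Hence
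$$\Tr(\Sigma H)=\sum_i\lambda_i\eta_i\ge\sum_i\lambda_i-\sum_{i\le T}\max(\lambda_i,0)+T\lambda_n=E_1(\lambda')+(T+1)\lambda_n,$$
where $\lambda'$ is obtained from $\lambda$ by deleting $\lambda_n$ and the positive entries among $\lambda_1,\dots,\lambda_T$. By the fact above, $(\lambda',\lambda_n)\in\Gamma_{T+1}$ and $\lambda'\in\Gamma_T$. In particular, $E_{T+1}(\lambda')+\lambda_nE_T(\lambda')>0$. Applying \eqref{eq:newton} for $j=T,T-1,\dots,1$, we get
$$-(T+1)\lambda_n<\frac{(T+1)E_{T+1}(\lambda')}{E_T(\lambda')}\le\frac{T\,E_T(\lambda')}{E_{T-1}(\lambda')}\le\dots\le E_1(\lambda').\qedhere$$
\end{proof}

\subsection{From smooth functions to sparse polytopes}

We now need a converse to Lemma~\ref{lem:smooth}. Interpolating a convex function on a fine grid does not suffice, since the result need not be convex \cite{CLM}. We repair the interpolant with periodic corrections whose amplitudes vary slowly.

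\begin{lemma}\label{lem:pl}
Let $d\ge2$, let $G:\R^n\to\R$ be $C^2$ with $\nabla^2G\in\FW_d$ everywhere, and let $B=[-R,R]^n$. Then $G$ is a uniform limit on $B$ of convex functions, each affine on the cells cut out of $B$ by finitely many hyperplanes with $(d+1)$-sparse normals.
\end{lemma}

\begin{proof}
\emph{Finitely many directions.} Diagonally dominant symmetric matrices with nonnegative diagonal lie in $\FW_2$, so $I$ is an interior point of $\FW_d$. After adding a small multiple of $\|y\|^2$ to $G$, we may assume that $\nabla^2G(2B)$ is a compact subset of the interior of $\FW_d$. By density and compactness, it then lies in the interior of the cone generated by $\{ee^\top:e\in E\}$, for some finite set $E$ of nonzero $d$-sparse integer vectors. Consequently,
$$\nabla^2G(y)=\sum_{e\in E}\lambda_e(y)\,ee^\top\qquad(y\in2B)$$
with continuous $\lambda_e\ge0$. To see this, choose strictly positive coefficients at a given point, extend them to a neighborhood using a linear right inverse of $\lambda\mapsto\sum_e\lambda_eee^\top$, and patch with a partition of unity.

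\emph{An interpolation operator.} For $F:\Z^n\to\R$, $x\in\R^n$ and $r\in\R$, define
$$\cI[F](x,r)=\int_0^rF(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta.$$
The integrand changes only at the times $\theta\in\Z-x_u$. As long as the order of these times is fixed, among themselves and relative to $0$ and $r$, the integral is affine in $(x,r)$. So $\cI[F]$ is continuous, and it is affine on each closed cell of the arrangement
$$x_u\in\Z,\qquad x_u-x_v\in\Z,\qquad x_u+r\in\Z.$$
If $F$ is affine, then $\cI[F](x,1)=F(x)$.

For an integer vector $e$, put $Q_e(x)=\frac12\langle e,x\rangle^2$ and $\beta_e(x)=\beta(\langle e,x\rangle)$, where $\beta$ interpolates $t^2/2$ linearly between consecutive integers. Define
$$r_e(x)=\beta_e(x)-\cI[Q_e](x,1).$$
An integer translation of $x$ changes both terms by the same affine function, so $r_e$ is $\Z^n$-periodic. It is continuous and piecewise affine, and depends only on the coordinates in $\supp(e)$. Its affine pieces have coefficients in $\frac12\Z$, and only finitely many gradients occur.

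On each piece of $r_e$, for $e\in E$, the function $x_u+r_e(x)$ is therefore either constant, or takes integer values only on hyperplanes $\langle e',x\rangle\in\Z$. Here $e'$ is a nonzero $(d+1)$-sparse integer vector from a finite list. Let $E'$ consist of these vectors, the vectors in $E$, the standard basis vectors, and the differences of distinct basis vectors. Let $\cH$ be the arrangement of all hyperplanes $\langle e',x\rangle\in\Z$ with $e'\in E'$. Then for every $F$ and every $e\in E$, both $\cI[F](x,1)$ and $\cI[F](x,r_e(x))$ are affine on each cell of $\cH$.

\emph{The approximation.} Fix $\eta>0$. For large $\nu$, put $G^\nu(x)=\nu^2G(x/\nu)$ and $\lambda^\nu_e(x)=\lambda_e(x/\nu)$. On a neighborhood of $\nu B$, define
$$g_\nu(x)=\cI[G^\nu](x,1)+\sum_{e\in E}\cI[\lambda_e^\nu](x,r_e(x))+\eta\sum_{e'\in E'}\beta_{e'}(x).$$
This function is continuous, and affine on the cells of $\cH$. We claim that it is convex on $\nu B$ for large $\nu$. It suffices to show that its normal derivative increases across every wall of $\cH$ in $\nu B$.

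Fix $z\in\Z^n\cap\nu B$ and consider the window $z+(-1,1)^n$. These windows cover $\nu B$. Inside the window, $g_\nu$ uses the values of $G^\nu$ and $\lambda^\nu_e$ only at lattice points within a bounded distance of $z$. Each jump of the normal derivative is an affine function of these values. By periodicity, its coefficients are bounded independently of $z$ and $\nu$.

Replace $G^\nu$ by its second-order Taylor polynomial at $z$, and replace each $\lambda_e^\nu$ by the constant $\lambda_e(z/\nu)$. By uniform continuity, the values in question change by $o(1)$ as $\nu\to\infty$, uniformly in $z$. Hence so do the jumps. The Taylor polynomial is an affine function plus $\sum_e\lambda_e(z/\nu)Q_e$. After the replacement, $g_\nu$ therefore becomes an affine function plus
$$\sum_{e\in E}\lambda_e(z/\nu)\,\beta_e+\eta\sum_{e'\in E'}\beta_{e'}.$$
All terms here are convex, and the last sum has a jump of at least $\eta$ across every wall. This proves the claim.

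As $\nu\to\infty$, the functions $\nu^{-2}g_\nu(\nu y)$ converge uniformly on $B$ to $G+\eta\sum_{e'\in E'}Q_{e'}$. The set $E'$ does not depend on $\eta$, so we can let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
By Lemma~\ref{lem:width}, we can apply Lemma~\ref{lem:pl} with $d=2T+1$. Let $g$ be an approximation with $|g-G|\le\delta<1$ on $B=[-R,R]^n$, and put
$$g^*(w)=\max_{y\in B}\big(\langle w,y\rangle-g(y)\big),\qquad P=\{w:g^*(w)\le1\}.$$
The function $g^*$ is convex, piecewise affine, and tends to infinity with $\|w\|$. Its minimum is $-g(0)<1$. So $P$ is a nonempty polytope, and the epigraph of $g^*$ is a polyhedron containing no line.

Consider an edge of this epigraph, bounded or not. At a point in its relative interior, the maximizers in the definition of $g^*$ form an $(n-1)$-dimensional face of the subdivision of $B$ into linearity regions of $g$. The $w$-component of the edge direction is normal to this face. The face lies in a facet of $B$ or in one of the hyperplanes of Lemma~\ref{lem:pl}, so this component is $(d+1)$-sparse.

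The polytope $P$ is a hyperplane section of the epigraph. Each edge of $P$ therefore lies in a face of the epigraph of dimension at most two, and its direction is a combination of at most two edge directions of that face. Hence $P$ is $(2d+2)$-sparse, and $2d+2=4T+4$.

By Lagrange duality, $h_P(y)=\inf\{(1+g(ty))/t:t>0,\ ty\in B\}$. Since $G\ge0$, we have $|g-G|\le\delta(1+G)$ on $B$. So $h_P\to h_G$ pointwise as $\delta\to0$ and $R\to\infty$. As $h_G$ is even, we may replace $P$ by $\frac12(P-P)$. Thus $h_G$ is a pointwise limit of support functions $h_j$ of symmetric $(4T+4)$-sparse polytopes. In particular, it is a seminorm.

Finally, write
$$h_G(1_S)+\epsilon\sqrt{|S|}=h_j(1_S)+\Big(\epsilon\sqrt{|S|}+h_G(1_S)-h_j(1_S)\Big).$$
The first term on the right is $(4T+4)$-local. The marginal values of $\sqrt{|S|}$ are positive and strictly decreasing, so for large $j$ the second term is monotone and submodular. It vanishes at $\emptyset$, and is therefore $2$-local by Lemma~\ref{lem:submod}. The sum is $(4T+4)$-local.
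\end{proof}

\subsection{A lower bound for universal families}\label{sec:hard}

The hard function spends its trace-norm budget in two ways. It flattens the Euclidean norm along the sets of $\cF$, which lowers their values by a factor of about $\sqrt{k/\log m}$. It also steepens the norm along one hidden sign vector, which raises the maximum by a factor of about $\sqrt k$. The two costs add, while the two gains multiply.

Let $|\cF|\le m$. We may assume that $\cF$ contains a nonempty set. Put
$$L=\ln(4m),\qquad\cY=\big\{\pm1_S/\sqrt{|S|}:\emptyset\ne S\in\cF\big\}.$$
By Hoeffding's inequality and a union bound, some $s\in\{\pm1/\sqrt n\}^n$ satisfies $|\langle s,y\rangle|\le\sqrt{2L/n}$ for all $y\in\cY$. Since $\sqrt n\,s$ is a difference of two indicator vectors, every seminorm $h$ satisfies
\begin{equation}\label{eq:max}
\max_{S\subset V}h(1_S)\ge\tfrac12\sqrt n\,h(s).
\end{equation}

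\begin{lemma}\label{lem:hard}
Let $a,b$ be positive integers with $ab\le n$, and let $\rho=\sqrt{b/L}$. There is a smooth even convex function $G_1$ with $G_1(0)=0$ such that
\begin{enumerate}
\item[(i)] $\|\nabla^2G_1-I\|_*\le a+b$ and $\nabla^2G_1\preceq(1+a)I$ everywhere;
\item[(ii)] $G_1(\rho y)\le2$ for all $y\in\cY$;
\item[(iii)] $G_1(y)\ge\frac a2\langle s,y\rangle^2$ for all $y\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the soft maximum
$$\Phi(x)=\frac1L\ln\Big(\frac1{|\cY|}\sum_{y\in\cY}e^{L\rho\langle y,x\rangle}\Big).$$
It is even and convex, so $\Phi\ge\Phi(0)=0$. Also $\Phi(x)\ge\rho\langle y,x\rangle-1$ for each $y\in\cY$. Its Hessian is $L\rho^2$ times the covariance matrix of a distribution on unit vectors, so $\Tr\nabla^2\Phi\le b$. Define
$$G_0(y)=\max_{x\in\R^n}\Big(\langle x,y\rangle-\tfrac12\|x\|^2-\Phi(x)\Big).$$
Then $G_0$ is even, $G_0\ge G_0(0)=0$, and $G_0(\rho y)\le1$ for $y\in\cY$. As the conjugate of a smooth strongly convex function, $G_0$ is smooth, with $\nabla^2G_0(y)=(I+\nabla^2\Phi(x))^{-1}$ at the maximizer $x$. Hence $0\prec\nabla^2G_0\preceq I$ and $\Tr(I-\nabla^2G_0)\le b$.

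Take $G_1(y)=G_0(y)+\frac a2\langle s,y\rangle^2$. This gives (i) and (iii). For $y\in\cY$, the choice of $s$ gives $G_1(\rho y)\le1+a\rho^2L/n=1+ab/n\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $k<16$ the statement holds with a large enough constant. Otherwise, take $b=\lfloor k/16\rfloor$ and $a=\min(b,\lfloor n/b\rfloor)$. Then $G_1$ is $2b$-round and $8b+4\le k$. By Proposition~\ref{prop:round}, the function
$$f(S)=h_{G_1}(1_S)+\sqrt{|S|}/\rho$$
is $k$-local. Taking $t=\rho$ in the definition of $h_{G_1}$ shows that $h_{G_1}\le3/\rho$ on $\cY$. So $f(S)\le4\sqrt n/\rho$ for all $S\in\cF$.

On the other hand, $h_{G_1}(s)\ge\inf_{t>0}(1/t+at/2)=\sqrt{2a}$. By \eqref{eq:max}, $\max_Sf(S)\ge\sqrt{an/2}$. The ratio of the two bounds is $4\sqrt{2L/(ab)}$, and $ab=\Omega(\min(k^2,n))$.
\end{proof}

\subsection{A lower bound for adaptive algorithms}

To defeat an adaptive algorithm, we make the values on $\cF$ equal to those of a fixed function, so that they reveal nothing.

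\begin{proposition}\label{prop:decoy}
Let $k\le n$ be larger than an absolute constant, and let $m\ge2$. For every family $\cF$ of at most $m$ sets, there is a $k$-local $f$ such that $f(S)=\sqrt{|S|}$ for all $S\in\cF$, and
$$\max_{S\subset V}f(S)\ge\Omega\left(\sqrt{\frac{\min(k^2/\log k,\ n)}{\log m}}\right)\sqrt n.$$
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:hard} with
$$q=4+\lceil2\log_2k\rceil,\qquad b=\lfloor k/16\rfloor,\qquad a=\min\big(\lfloor k/(200q)\rfloor,\ \lfloor n/b\rfloor\big).$$
Put $\zeta=\max(G_1-2,0)$ and $G_2(y)=\zeta(y)^q+\|y\|^2/\rho^2$. This function is even, convex and $C^2$. With $\gamma=q\zeta^{q-1}+2/\rho^2$, we have
$$\nabla^2G_2-\gamma I=q\zeta^{q-1}(\nabla^2G_1-I)+q(q-1)\zeta^{q-2}\,\nabla G_1\nabla G_1^\top.$$
The first term has trace norm at most $(a+b)\gamma$.

For the second term, $G_1\ge0$ and $\nabla^2G_1\preceq(1+a)I$ imply that $\|\nabla G_1\|^2\le2(1+a)G_1\le4a(\zeta+2)$. If $\zeta\ge\frac12$, then $\zeta+2\le5\zeta$, and the trace norm is at most $20aq^2\zeta^{q-1}\le20aq\gamma$. If $\zeta<\frac12$, it is at most $40aq^22^{-q}$. Since $q2^{-q}\le2^{-q/2}\le1/k\le1/\rho^2$, this is again at most $20aq\gamma$.

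So $G_2$ is $T$-round with $T=b+21aq$, and $4T+4\le k$. By Proposition~\ref{prop:round},
$$f(S)=\tfrac13\big(\rho\,h_{G_2}(1_S)+\sqrt{|S|}\big)$$
is $k$-local. Every unit vector $y$ has $h_{G_2}(y)\ge\inf_{t>0}(1/t+t/\rho^2)=2/\rho$. For $y\in\cY$ we have $\zeta(\rho y)=0$, so $t=\rho$ gives equality. Hence $f(S)=\sqrt{|S|}$ on $\cF$.

Let $t_0=\sqrt{6/a}$. Then $G_1(t_0s)\ge3$, so $G_2(t_0s)\ge1$. As $G_2$ is convex and $G_2(0)=0$, it follows that $1+G_2(ts)\ge t/t_0$ for all $t>0$. Thus $h_{G_2}(s)\ge1/t_0$, and \eqref{eq:max} gives
$$\max_Sf(S)\ge\frac{\rho\sqrt n}{6t_0}=\Omega\big(\sqrt{ab/L}\big)\sqrt n.$$
Finally, $ab=\Omega(\min(k^2/\log k,n))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
For bounded $k$ the statement holds with a large enough constant. Otherwise, run the algorithm on the $2$-local function $\sqrt{|S|}$, and let $\cF$ consist of its queries and its output. On the function given by Proposition~\ref{prop:decoy} for these at most $m+1$ sets, the algorithm receives the same answers. So it outputs the same set, whose value is at most $\sqrt n$.
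\end{proof}

\section{Conclusions}

For $k\le\sqrt n$, a gap remains between the bounds $\Omega(1/k)$ and $O(\sqrt{\log n}/k)$ for polynomial-size families. In particular, Theorem~\ref{thm:lower} separates such families from a random set only when $k$ is much larger than $\log n$. For smaller $k$, we do not know whether a factor of $\Omega(1/\sqrt k)$ is possible with $n^C$ sets, where $C$ does not depend on $k$. We also do not know whether the factor $\sqrt{\log k}$ in Theorem~\ref{thm:adaptive} can be removed, or whether the family of Theorem~\ref{thm:family} has an explicit construction for growing $k$.

\begin{thebibliography}{99}

\bibitem{AUV} M. Adamczyk, R. Ueltzen and J. Vondr\'ak, \emph{Optimal universal sets for submodular functions}, arXiv:2611.23637, 2026.

\bibitem{BaF} I. B\'ar\'any and Z. F\"uredi, \emph{Computing the volume is difficult}, Discrete Comput. Geom. 2 (1987).

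\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu and S. Sun, \emph{Hyperbolic relaxation of $k$-locally positive semidefinite matrices}, SIAM J. Optim. 32 (2022); arXiv:2012.04031.

\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh and S. Toledo, \emph{On factor width and symmetric $H$-matrices}, Linear Algebra Appl. 405 (2005).

\bibitem{BC} A. Bouchet and W. H. Cunningham, \emph{Delta-matroids, jump systems, and bisubmodular polyhedra}, SIAM J. Discrete Math. 8 (1995).

\bibitem{BGK} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits, \emph{Deterministic and randomized polynomial-time approximation of radii}, Mathematika 48 (2001).

\bibitem{BF} N. Buchbinder and M. Feldman, \emph{Deterministic algorithms for submodular maximization problems}, ACM Trans. Algorithms 14 (2018).

\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz, \emph{A tight linear time $(1/2)$-approximation for unconstrained submodular maximization}, SIAM J. Comput. 44 (2015).

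\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory 51 (2005).

\bibitem{Cha} S. Chatterjee, \emph{An error bound in the Sudakov--Fernique inequality}, arXiv:math/0510424, 2005.

\bibitem{CUV} C. Chekuri, R. Ueltzen and J. Vondr\'ak, \emph{Universal set families for maximization of nonnegative submodular and XOS functions}, arXiv:2609.19528, 2026.

\bibitem{CLM} P. Chon\'e and H. Le Meur, \emph{Non-convergence result for conformal approximation of variational problems subject to a convexity constraint}, Numer. Funct. Anal. Optim. 22 (2001).

\bibitem{Edm} J. Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

\bibitem{FMV} U. Feige, V. S. Mirrokni and J. Vondr\'ak, \emph{Maximizing non-monotone submodular functions}, SIAM J. Comput. 40 (2011).

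\bibitem{FKKY} Y. Filmus, Y. Kawase, Y. Kobayashi and Y. Yamaguchi, \emph{Tight approximation for unconstrained XOS maximization}, Math. Oper. Res. 46 (2021).

\bibitem{GGPS} A. Graur, A. Gupta, M. R. Pittu and O. Svensson, \emph{Non-adaptive submodular function maximization}, arXiv:2612.43047, 2026.

\bibitem{SZ} R. Salem and A. Zygmund, \emph{On lacunary trigonometric series}, Proc. Nat. Acad. Sci. USA 33 (1947).

\bibitem{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, arXiv:1011.3027, 2010.

\end{thebibliography}

\appendix

\section{Relationship of submodular and $2$-local functions}\label{app:submod}

The following is a standard consequence of the greedy algorithm of Edmonds \cite{Edm}.

\begin{lemma}\label{lem:submod}
Every submodular connectivity function is $2$-local. So is every monotone submodular function with $f(\emptyset)=0$.
\end{lemma}

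\begin{proof}
In both cases we give a symmetric polytope $P$ with $f(S)=h_P(1_S)$. Its vertices, with constant terms zero, are the clauses. Recall that each edge of $P$ is normal to a wall between two maximal linearity regions of $h_P$.

For a connectivity function, let $P=\{w:w(V)=0,\ w(S)\le f(S)\text{ for all }S\}$. It is symmetric because $-w(S)=w(V\setminus S)\le f(S)$. The greedy algorithm shows that $h_P(1_S)=f(S)$, and that $h_P$ is linear wherever the order of the coordinates is fixed. So all walls lie in hyperplanes $y_u=y_v$.

For a monotone function, let $P=\{w:\sum_{u\in S}|w_u|\le f(S)\text{ for all }S\}$. The greedy algorithm for polymatroids shows that $h_P(1_S)=f(S)$, and that $h_P$ is linear wherever the signs of the $y_u$ and the order of the $|y_u|$ are fixed. So all walls lie in hyperplanes $y_u=0$ or $y_u=\pm y_v$.
\end{proof}

\section{Lower bound for randomized algorithms}\label{app:randomized}

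Against a randomized algorithm, we cannot flatten the function along the queries. Only the hidden sign vector remains, and this gives the following bound.

\begin{theorem}
Let $2\le k\le n$ and $m\ge1$. For every randomized algorithm that makes at most $m$ adaptive value queries and outputs a set, there is a nonzero $k$-local $f$ on which the expected value of the output is at most
$$O\left(\frac1{\sqrt k}+\sqrt{\frac{\log(mn)}n}\right)\max_{S\subset V}f(S).$$
\end{theorem}

\begin{proof}
We may assume that $k\ge8$. Let $T=\lfloor k/8\rfloor$ and $\tau=\sqrt{2\ln(2mn)/n}$. Choose an even $C^2$ function $\psi$ that vanishes on $[-\tau,\tau]$, with $0\le\psi''\le2T$ everywhere and $\psi''=2T$ outside $[-2\tau,2\tau]$. For $s\in\{\pm1/\sqrt n\}^n$, the function $G_s(y)=\|y\|^2+\psi(\langle s,y\rangle)$ is $T$-round, with $\gamma=2$. Since $4T+4\le k$, the function
$$f_s(S)=\tfrac13\big(h_{G_s}(1_S)+\sqrt{|S|}\big)$$
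is $k$-local.

We evaluate it as in Proposition~\ref{prop:decoy}. If $|\langle s,1_S\rangle|\le\tau\sqrt{|S|}$, then $f_s(S)=\sqrt{|S|}$. With $t_0=2\tau+1/\sqrt T$, we have $G_s(t_0s)\ge1$, and hence $\max_Sf_s(S)\ge\sqrt n/(6t_0)$.

Fix the random choices of the algorithm, and consider its queries and its output on the function $\sqrt{|S|}$. Choose $s$ uniformly at random. By Hoeffding's inequality, $f_s$ agrees with $\sqrt{|S|}$ on all these sets except with probability at most $(m+1)/(mn)\le2/n$. When it agrees, the output on $f_s$ has value at most $\sqrt n$. So the expected ratio of the output's value to the maximum is at most $6t_0+2/n$. Averaging over the algorithm's random choices, we can fix one $s$ for which this bound holds.
\end{proof}

\end{document}
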